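# A Short Proof of Posterior Contraction in the Generalized Additive Proportional Hazards Model with Known Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Yoo and Kim (2024) studied the additive proportional hazards model with a B-spline sieve prior on the link function and the Bayesian bootstrap prior on the baseline hazard. For a link function of known smoothness $p$, they obtained the posterior contraction rate $(n/\log n)^{-p/(2p+1)}$. We give a short, self-contained proof of this theorem under their regularity conditions. As in their setting, the spline degree and the coefficient bound must be large enough for the sieve to approximate the truth. A deterministic bound on the posterior density reduces the problem to comparing the partial likelihood at two fixed functions, so no tests, entropy bounds or likelihood expansions are needed. The proof also shows that the expected posterior mass beyond a fixed multiple of the rate is exponentially small.

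**Keywords:** B-spline, generalized additive model, Hellinger distance, partial likelihood, posterior contraction rate.

**MSC2020 subject classifications:** Primary 62F15; secondary 62G20, 62N02.

## 1 Introduction

The proportional hazards model (Cox, 1975) is the standard regression model for censored survival times. In its generalized additive version, a subject with covariate vector $z\in\mathbb R^b$ has hazard

$$\lambda(t\mid z)=\exp\Big\{\sum_{a=1}^b f_a(z_a)\Big\}\lambda_0(t), \tag{1}$$

where both the link function $f=(f_1,\dots,f_b)$ and the baseline hazard $\lambda_0$ are unknown. The partial likelihood eliminates $\lambda_0$, but its factors are dependent through the risk sets. This dependence is the main obstacle in the asymptotic theory.

Convergence rates for spline estimators that maximize the partial likelihood were obtained by Huang (1999) and Huang et al. (2000), and for general bounded classes by Wang et al. (2026). These arguments control the partial likelihood uniformly over a class of functions, using entropy bounds, comparisons of empirical and population norms, or finite covers. On the Bayesian side, Kim and Lee (2003) developed the Bayesian bootstrap (BB) for the linear model, Miller (2021) treated partial likelihood posteriors in fixed dimension, and Kim et al. (2017) derived rates for time-varying coefficients. For model (1), the contraction rate under known smoothness is the main theorem (Theorem 1) of Kim, Yoo and Kim (2024), cited below as KYK.

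In this paper, we prove that theorem without controlling any random supremum. Let $L_n$ be the partial likelihood, $a_n$ the number of basis functions and $f_n$ a spline close to the truth. For every data set, the posterior density at $f$ with respect to the prior is at most

$$e^{Ka_n\log n}\min\{1,\ L_n(f)/L_n(f_n)\}.$$

By Fubini's theorem, it then suffices to bound the mean of this minimum for one $f$ at a time. That bound follows from successive conditioning and Chernoff's inequality for two scalar sums.

The individual devices are known. The volume argument in Lemma 1 is the one used for universal portfolios by Blum and Kalai (1999). Square roots of likelihood ratios and Fubini's theorem are familiar from tempered and Gibbs posteriors (Walker and Hjort, 2001; Zhang, 2006; Syring and Martin, 2023). The conditional law of the failing subject is due to Cox (1975), and ter Schure et al. (2020) build test martingales from it. The closest precedent for our Lemma 2 is Lemma F.1 of Wang et al. (2026), a continuous-time martingale for the square root of the partial likelihood ratio against the truth, which they combine with a finite cover. Pairing observations goes back to Hoeffding (1963), and localization by concavity is standard (Hjort and Pollard, 1993; Huang et al., 2000).

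Our contribution is to combine these devices so that the uniform step disappears for the untempered posterior. The proof of KYK is in a supplement that we were unable to consult, so the comparison of methods above refers to the other works. No result of KYK is used.

Section 2 describes the model, prior and posterior. Section 3 states the theorem, and Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2 Model, prior and posterior

### 2.1 Model and data

Let $(X_i,C_i,z_i)$, $i\ge1$, be independent and identically distributed, with $z_i\in[-B,B]^b$. Given $z_i$, the survival time $X_i$ has hazard (1) with true parameters $f^*$ and $\lambda_0^*$. The censoring time $C_i$ has distribution function $G$ and is independent of $(X_i,z_i)$. The data $D_{(1:n)}$ consist of $T_i=X_i\wedge C_i$, $\delta_i=I(X_i\le C_i)$ and $z_i$ for $i\le n$, where $\wedge$ denotes the minimum. We write $P$ and $E$ for the true probability and expectation, and $\Lambda_0^*(t)=\int_0^t\lambda_0^*$.

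For $f=(f_1,\dots,f_b)$, put

$$f(z)=\sum_{a=1}^b f_a(z_a),\qquad \|f\|_\infty=\sum_{a=1}^b\sup_{[-B,B]}|f_a|,\qquad \|f\|^2=\sum_{a=1}^b\int_{-B}^Bf_a^2 .$$

Thus $|f(z)|\le\|f\|_\infty$ and $\|f\|^2\le2B\|f\|_\infty^2$. Call $f$ *centered* if $\int_{-B}^Bf_a=0$ for every $a$. For an integer $p\ge1$, let

$$\Theta_p=\{f\text{ centered}:\ \|f\|_\infty<A,\ \|f^{(p)}\|_\infty<A\}.$$

Throughout, $c$ and $K$ are positive constants that may change from line to line. They depend only on the true distribution and the fixed parameters of the model and prior.

### 2.2 Prior

Divide $[-B,B]$ into $a_n-s$ equal cells, and let $\psi_1,\dots,\psi_{a_n}$ be the B-splines of degree $s$ on this partition. The $a_n+s+1$ knots are the cell endpoints and $s$ further knots at each end, which may be repeated at $\pm B$ or continued with the same spacing.

We use the following basic properties (de Boor, 2001, Chapter IX). On $[-B,B]$, the $\psi_l$ are nonnegative, sum to one, and span a space containing all polynomials of degree at most $s$. Each is supported on at most $s+1$ adjacent cells. On any cell, those that do not vanish form a basis of the polynomials of degree at most $s$.

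After rescaling the cell to $[0,1]$, only finitely many such bases occur. Equivalence of norms in dimension $s+1$ therefore gives, for $u=\sum_l\theta_l\psi_l$ and any cell $I$ in the support of $\psi_l$,

$$|\theta_l|\le K\sup_I|u|,\qquad \sup_Iu^2\le Ka_n\int_Iu^2,\qquad \int_I\psi_l\ge c/a_n. \tag{2}$$

Consider the centered functions with components $f_a=\sum_l\theta_{a,l}\psi_l$. Centering determines each $\theta_{a,a_n}$ linearly from the other coefficients. We may thus identify $f$ with its vector $\theta\in\mathbb R^d$ of $d=b(a_n-1)$ free coefficients. For a fixed $L>0$, the sieve $\mathcal S_n$ consists of those $f$ with $|\theta_{a,l}|\le L$ for all $a$ and all $l\le a_n$. For a fixed $\sigma>0$, the prior is

$$\pi_n(d\theta)\propto e^{-|\theta|^2/(2\sigma^2)}\,I(\theta\in\mathcal F_n)\,d\theta. \tag{3}$$

Formula (8) of KYK truncates only the free coefficients, which gives $\mathcal F_n=[-L,L]^d$. Restricting it to their sieve gives $\mathcal F_n=\mathcal S_n$. We allow either choice. In both cases $\mathcal F_n$ is convex, has positive volume and contains $\mathcal S_n$.

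The following approximation property is classical. We include a proof to account for the centering and the coefficient bound.

**Proposition 1.** *Let $f^*\in\Theta_p$, $s\ge p$ and $L>\max_a\sup|f_a^*|$. For all large $a_n$, there is $f_n\in\mathcal S_n$ with $\|f_n-f^*\|_\infty\le Ka_n^{-p}$.*

**Remark.** Any $L\ge A$ is admissible. KYK leave the size of $L$ implicit in their Proposition 1, but a lower bound is necessary. Every $f\in\mathcal F_n$ has $|f_a|\le L$ outside the last cell, so the posterior is inconsistent if $L<\sup|f_a^*|$ for some $a$. We use the conditions on $s$ and $L$ only to obtain $f_n$.

### 2.3 BB posterior

Let $N=\sum_{i\le n}\delta_i$. The observed failure times $t_1<\dots<t_N$ are almost surely distinct. Let $i_k$ be the subject who fails at $t_k$, let $R_k=\{j:T_j\ge t_k\}$, and define

$$w_k^f(j)=\frac{e^{f(z_j)}}{\sum_{i\in R_k}e^{f(z_i)}}\quad(j\in R_k),\qquad L_n(f)=\prod_{k=1}^Nw_k^f(i_k).$$

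The BB gives the jump $x$ of the cumulative baseline hazard at $t_k$ the prior $dx/x$ and the likelihood factor $xe^{f(z_{i_k})}\exp\{-x\sum_{i\in R_k}e^{f(z_i)}\}$. Integrating over $x>0$ leaves $w_k^f(i_k)$. Hence the marginal posterior of $f$ is

$$\pi_n(df\mid D_{(1:n)})=\frac{L_n(f)\,\pi_n(df)}{\int L_n\,d\pi_n}, \tag{4}$$

which is formula (12) of KYK. Each $\log w_k^f(j)$ is a linear function of $f$ minus a log-sum-exp. Consequently $\log L_n$ is concave, and

$$|\log w_k^f(j)-\log w_k^h(j)|\le2\|f-h\|_\infty. \tag{5}$$

## 3 Posterior contraction rate of $f$

The regularity conditions are those of KYK.

**(A1)** $G$ has finitely many jumps, and $G(\tau-)<G(\tau)=1$ for some $\tau\in(0,\infty)$.

**(A2)** The covariate vector has a positive definite covariance matrix and a density bounded away from zero and infinity on $[-B,B]^b$.

**(A3)** $\lambda_0^*$ is bounded away from zero and infinity on $[0,\tau]$.

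**Theorem 1.** *Assume (A1)–(A3) and $f^*\in\Theta_p$. Take the prior (3) with $s\ge p$, $L>\max_a\sup|f_a^*|$ and $a_n=\lfloor(n/\log n)^{1/(2p+1)}\rfloor$, and put $\epsilon_n=(n/\log n)^{-p/(2p+1)}$. There is a constant $M$ such that, for all large $n$,*

$$E\,\pi_n\big(\|f-f^*\|\ge M\epsilon_n\mid D_{(1:n)}\big)\le3e^{-n\epsilon_n^2}. \tag{6}$$

*In particular, for every sequence $M_n\to\infty$,*

$$\pi_n\big(\|f-f^*\|\ge M_n\epsilon_n\mid D_{(1:n)}\big)\to0\quad\text{in probability}.$$

The last assertion is Theorem 1 of KYK. Because the right side of (6) is summable, the convergence also holds almost surely.

## 4 Concluding remarks

The proof separates the roles of the prior and the data. The prior enters through a volume computation that holds for every data set. The sampling distribution enters through an inequality for two fixed functions, in which neither splines nor dimension appear. Of (A1)–(A3), we use only $G(\tau-)<G(\tau)=1$, the lower bound on the covariate density, and $0<\Lambda_0^*(\tau)<\infty$.

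We have treated the BB posterior with known smoothness. KYK also discuss a beta process prior on the baseline hazard and a prior on $p$ (their Theorem 2 and Corollary 1). Those are separate results and are not addressed here.

## Appendix: Proofs

### A.1 Two lemmas

**Lemma 1.** *For all large $n$, every data set and every $h\in\mathcal F_n$,*

$$\int L_n\,d\pi_n\ge e^{-Ka_n\log n}L_n(h).$$

*Proof.* For $f\in\mathcal F_n$, centering gives $|\theta_{a,a_n}|\int_{-B}^B\psi_{a_n}\le2BL$. Hence $\|f\|_\infty\le Ka_n\le Kn$ by (2).

The set $U=h+n^{-2}(\mathcal F_n-h)$ lies in $\mathcal F_n$ by convexity. On $U$ we have $\|f-h\|_\infty\le K/n$, so $L_n(f)\ge e^{-2K}L_n(h)$ by (5). The volume of $U$ is $n^{-2d}$ times that of $\mathcal F_n$, and the prior density varies over $\mathcal F_n$ by a factor of at most $e^{dL^2/(2\sigma^2)}$. Thus $\pi_n(U)\ge n^{-2d}e^{-dL^2/(2\sigma^2)}$. Since $d\le ba_n$, integrating over $U$ proves the claim. ∎

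**Lemma 2.** *Assume (A1)–(A3), $\|f^*\|_\infty<A$ and $n\ge2$. Let $h$ and $g$ be nonrandom link functions with $\eta:=\|h-f^*\|_\infty\le1$, $\|g\|_\infty\le1$ and $g$ centered. Then*

$$E\Big[1\wedge\frac{L_n(h+g)}{L_n(h)}\Big]\le3\exp\big(49n\eta^2-cn\|g\|^2\big),$$

*where $c>0$ does not depend on $n$, $h$ or $g$.*

*Proof.* **Step 1: which subject fails.** Set $t_k=\infty$ and $i_k=0$ for $k>N$. Let $\mathcal G_k$ be generated by the $n$ covariates and censoring times together with $t_1,i_1,\dots,t_{k-1},i_{k-1},t_k$. It determines the event $\{k\le N\}$ and the risk set $R_k=\{j:C_j\ge t_k\}\setminus\{i_1,\dots,i_{k-1}\}$. On $\{k\le N\}$,

$$P(i_k=j\mid\mathcal G_k)=w_k^{f^*}(j),\qquad j\in R_k. \tag{7}$$

Indeed, put $r_j=e^{f^*(z_j)}$. Given the covariates and censoring times, the density of $(t_1,i_1,\dots,t_k,i_k)$ at a possible value with $t_k<\infty$ is

$$\prod_{l\le k}r_{i_l}\lambda_0^*(t_l)\times\exp\Big\{-\sum_{l<k}r_{i_l}\Lambda_0^*(t_l)-\sum_{j\notin\{i_1,\dots,i_{k-1}\}}r_j\Lambda_0^*(t_k\wedge C_j)\Big\}.$$

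This depends on $i_k\in R_k$ only through the factor $r_{i_k}$, which proves (7).

**Step 2: each failure contributes a Hellinger distance.** Fix $k\le N$. For $j\in R_k$, put

$$u_j=w_k^h(j),\qquad x_j=\{w_k^{h+g}(j)/u_j\}^{1/2}-1,\qquad H_k^2=\sum_{j\in R_k}u_jx_j^2 .$$

Since $\sum u_j(1+x_j)^2=\sum u_j=1$, we have $\sum u_jx_j=-H_k^2/2$. By (5), $|w_k^{f^*}(j)-u_j|\le(e^{2\eta}-1)u_j\le7\eta u_j$. The Cauchy–Schwarz inequality now gives

$$\sum_{j\in R_k}w_k^{f^*}(j)(1+x_j)\le1-\tfrac12H_k^2+7\eta H_k\le1+49\eta^2-\tfrac14H_k^2\le e^{49\eta^2-H_k^2/4}.$$

Let $\xi_k=(1+x_{i_k})e^{H_k^2/4}$ for $k\le N$, and $\xi_k=1$ for $k>N$. By (7), $E(\xi_k\mid\mathcal G_k)\le e^{49\eta^2}$. As $\xi_1,\dots,\xi_{k-1}$ are $\mathcal G_k$-measurable, conditioning successively for $k=n,\dots,1$ yields

$$E\Big[\Big\{\frac{L_n(h+g)}{L_n(h)}\Big\}^{1/2}\exp\Big(\frac14\sum_{k\le N}H_k^2\Big)\Big]=E\prod_{k=1}^n\xi_k\le e^{49n\eta^2}. \tag{8}$$

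**Step 3: a common lower bound for the distances.** We have $u_j\ge e^{-2(A+1)}/n$ and $x_j=e^{\{g(z_j)-m_k\}/2}-1$, where $m_k=\log\sum_ju_je^{g(z_j)}\in[-1,1]$. By the mean value theorem, $|x_j|\ge|g(z_j)-m_k|/(2e)$.

Let $Y_j=I(T_j\ge\tau)$. By (A1), a subject with $Y_j=1$ belongs to every risk set. Pairing the subjects and using $(y-m)^2+(y'-m)^2\ge(y-y')^2/2$, we obtain, for every $k\le N$,

$$H_k^2\ge\frac{cV}{n},\qquad V=\sum_{i=1}^{\lfloor n/2\rfloor}Y_{2i-1}Y_{2i}\{g(z_{2i-1})-g(z_{2i})\}^2. \tag{9}$$

By (A1) and (A3),

$$P(Y_j=1\mid z_j)\ge P(C_j=\tau)\exp\{-e^A\Lambda_0^*(\tau)\}>0,$$

$$P(\delta_j=1)\ge P(C_j=\tau)\big[1-\exp\{-e^{-A}\Lambda_0^*(\tau)\}\big]>0.$$

Thus $EN\ge cn$. Using also (A2) and the centering of $g$,

$$EV\ge cn\iint\{g(z)-g(z')\}^2\,dz\,dz'=2(2B)^{2b-1}cn\|g\|^2 .$$

**Step 4: conclusion.** If $S$ is a sum of independent variables in $[0,1]$, then $P(S<ES/2)\le e^{ES/2}Ee^{-S}\le e^{-ES/8}$, because $e^{-x}\le1-5x/8$ on $[0,1]$. Apply this to $N$ and $V/4$. Since $\|g\|^2\le2B$, the event $\Omega=\{N\ge EN/2,\ V\ge EV/2\}$ satisfies

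$$P(\Omega^c)\le2e^{-cn\|g\|^2}.$$

On $\Omega$, (9) gives $\sum_{k\le N}H_k^2\ge cn\|g\|^2$. Bound $1\wedge x$ by $\sqrt x$ on $\Omega$ and by $1$ on $\Omega^c$. The lemma then follows from (8). ∎

### A.2 Proof of Theorem 1

Take $f_n$ from Proposition 1. The choice of $a_n$ and the condition $p\ge1$ give

$$\|f_n-f^*\|_\infty\le K\epsilon_n,\qquad a_n\log n\le n\epsilon_n^2,\qquad a_n\epsilon_n^2\to0. \tag{10}$$

Fix $\rho>0$. For $f\in\mathcal F_n$ with $\|f-f_n\|\ge\rho\epsilon_n$, put

$$g_f=\rho\epsilon_n\frac{f-f_n}{\|f-f_n\|}.$$

This is a centered spline with $\|g_f\|=\rho\epsilon_n$. By (2) and (10), $\|g_f\|_\infty\le K\sqrt{a_n}\,\rho\epsilon_n\le1$ once $n$ exceeds a threshold that does not depend on $f$.

The point $f_n+g_f$ lies on the segment from $f_n$ to $f$, so log-concavity gives $L_n(f_n+g_f)\ge L_n(f)\wedge L_n(f_n)$. Applying Lemma 1 with both $h=f$ and $h=f_n$, we get

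$$\frac{L_n(f)}{\int L_n\,d\pi_n}\le e^{Ka_n\log n}\Big[1\wedge\frac{L_n(f)}{L_n(f_n)}\Big]\le e^{Ka_n\log n}\Big[1\wedge\frac{L_n(f_n+g_f)}{L_n(f_n)}\Big].$$

By Lemma 2 and (10), for large $n$ the right side has expectation at most $3\exp\{(K-c\rho^2)n\epsilon_n^2\}$, with $c$ and $K$ independent of $f$ and $\rho$. Choose $\rho$ so that $c\rho^2\ge K+1$. Integrating against $\pi_n$ and using Fubini's theorem gives

$$E\,\pi_n\big(\|f-f_n\|\ge\rho\epsilon_n\mid D_{(1:n)}\big)\le3e^{-n\epsilon_n^2}.$$

Since $\|f_n-f^*\|\le K\epsilon_n$, this proves (6) with $M=\rho+K$. The last assertion follows from Markov's inequality, because $n\epsilon_n^2\to\infty$ and $M_n\ge M$ eventually. ∎

### A.3 Proof of Proposition 1

We use the classical quasi-interpolation argument (de Boor, 2001, Chapter XII). Fix a component $\varphi=f_a^*$, and let $Q_x$ be its Taylor polynomial of degree $p-1$ at $x$. Write $\theta_l(Q)$ for the $l$th B-spline coefficient of a polynomial $Q$. The support $J_l$ of $\psi_l$ in $[-B,B]$ has length at most $K/a_n$. Choose $y_l\in J_l$ and set

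$$u=\sum_l\theta_l(Q_{y_l})\psi_l .$$

For $x\in J_l$, both $Q_x$ and $Q_{y_l}$ are within $Ka_n^{-p}$ of $\varphi$ on $J_l$. Hence $|\theta_l(Q_{y_l}-Q_x)|\le Ka_n^{-p}$ by (2). Since $\varphi(x)=Q_x(x)$, for every $x\in[-B,B]$,

$$|u(x)-\varphi(x)|=\Big|\sum_l\theta_l(Q_{y_l}-Q_x)\psi_l(x)\Big|\le Ka_n^{-p}.$$

As $\varphi$ is Lipschitz, $|Q_{y_l}-\varphi(y_l)|\le K/a_n$ on $J_l$. So (2) also gives $|\theta_l(Q_{y_l})-\varphi(y_l)|\le K/a_n$.

Finally, subtract from $u$ its mean over $[-B,B]$. This mean is $O(a_n^{-p})$ because $\int\varphi=0$, and subtracting it shifts every coefficient by the same amount. The resulting spline has integral zero and is within $Ka_n^{-p}$ of $\varphi$. Its coefficients are at most $\sup|\varphi|+K/a_n$ in absolute value, which is below $L$ for large $a_n$. Doing this for each component gives $f_n$. ∎
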